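\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{formula}[thm]{Berger--Wang Formula}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{Undecidability of boundedness for a pair of $d\times d$ matrices one of which has rank two, and a converse to the rank-one finiteness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai, Huang, Liu and Xiao proved that the joint spectral radius $\rho$ of a pair of matrices is realized by a finite product whenever one of them has rank $1$. We show in two ways that rank $1$ is a threshold. First, there is a fixed rational orthogonal matrix $S_1$ such that no algorithm decides, given a rational matrix $S_2$ of rank $2$, whether $\rho(\{S_1,S_2\})\le1$, or whether the products of $S_1$ and $S_2$ are bounded. This holds even among pairs having the finiteness property. Both questions are decidable if $S_1$ is orthogonal and $S_2$ has rank $1$. The proof shows that they are also undecidable for compact semialgebraic sets of positive rank-one $2\times2$ matrices. Second, we determine all real $d\times d$ matrices $B$ such that $\{A,B\}$ has the finiteness property for every real $A$. They are the matrices of rank $1$, the scalar matrices and, if $d=2$, the matrices of negative determinant.
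\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\bS\subset\R^{d\times d}$ be a nonempty bounded set of matrices, and write $\bS^+$ for the semigroup it generates. The \emph{joint spectral radius} of Rota and Strang~\cite{RS} is
\[
\rho(\bS)=\lim_{n\to\infty}\sup\left\{\|A_1\cdots A_n\|^{1/n}\colon A_1,\dots,A_n\in\bS\right\}.
\]
It measures the fastest growth in the switched system $x_n=x_0A_1\cdots A_n$. This system is Lyapunov stable under arbitrary switching when $\bS^+$ is bounded, and it has exponentially growing trajectories when $\rho(\bS)>1$. If $\rho(A)$ denotes the spectral radius of a single matrix $A$, then periodic switching determines $\rho(\bS)$ as follows~\cite{BW}.

\begin{formula}\label{BW}
$\rho(\bS)=\sup\left\{\rho(A_1\cdots A_n)^{1/n}\colon n\ge1,\ A_1,\dots,A_n\in\bS\right\}$.
\end{formula}

A word attaining this supremum is called \emph{optimal}, and $\bS$ has the \emph{finiteness property} if an optimal word exists. Lagarias and Wang~\cite{LW} conjectured that every finite set has this property. The conjecture fails for real $2\times2$ pairs~\cite{BM,BTV,HMST}, and Li has recently disproved it for pairs of binary matrices (see the account in~\cite{Sun}).

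On the positive side, Dai, Huang, Liu and Xiao~\cite{DHLX} proved the finiteness property for every real pair $\{S_1,S_2\}$ in which $S_2$ has rank $1$. They obtained an explicit formula for $\rho$ and concluded that the inequality $\rho<1$ is decidable for such pairs. Morris~\cite{Mor} and Liu and Xiao~\cite{LX} extended the finiteness theorem to finite sets with at most one member of rank greater than $1$. When all members have rank $1$, computing $\rho$ is a maximum cycle mean problem~\cite{AP}.

The theorem of~\cite{DHLX} holds in every dimension and assumes nothing about $S_1$. Its purpose was to compute $\rho$ exactly in finitely many steps. This suggests the following problem.

\begin{problem}\label{prob}
Up to which rank of $S_2$ can $\rho(\{S_1,S_2\})$ be computed exactly? Which matrices $S_2$ guarantee the finiteness property whatever $S_1$ may be?
\end{problem}

Without a restriction on the rank, Blondel and Tsitsiklis~\cite{BT} showed that boundedness and the inequality $\rho\le1$ are undecidable. Blondel and Canterini~\cite{BC} proved that boundedness remains undecidable for pairs of a fixed size. These reductions go through probabilistic automata and need a state space of dimension well above two. In dimension two, mortality has recently been proved undecidable~\cite{QSDL}, but we know of no earlier undecidability result for the maximal growth of products. Our first theorem says that rank $2$ suffices, even when the other matrix is fixed and orthogonal.

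\begin{thm}\label{main}
There exist an integer $d$, an orthogonal matrix $O\in\Q^{d\times d}$ and a computable sequence of rank-two matrices $T_m\in\Q^{d\times d}$, $m\ge1$, with the following properties. Each pair $\bS_m=\{S_1,S_2\}=\{O,T_m\}$ has the finiteness property and satisfies one of two alternatives.
\begin{enumerate}
\item[$\mathrm{(i)}$] $\bS_m^+$ is bounded and $\rho(\bS_m)=1$. Moreover, $\|S_{i_1}\cdots S_{i_n}\|\to0$ exponentially fast for every switching signal $(i_n)$ in which the letter $2$ has positive lower frequency.
\item[$\mathrm{(ii)}$] $\rho(\bS_m)>1$.
\end{enumerate}
No algorithm decides from $m$ which alternative holds.
\end{thm}

The rank in Theorem~\ref{main} is the smallest possible, by the following simple consequence of known results. Recall that the \emph{Positivity Problem} asks whether all terms of a given rational linear recurrence sequence are nonnegative. Its decidability is a long-standing open question~\cite{OW}.

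\begin{prop}\label{rankone}
Consider rational pairs $\bS=\{S_1,S_2\}$ in which $S_2$ has rank $1$.
\begin{enumerate}
\item[$\mathrm{(a)}$] If $S_1$ is orthogonal, one can compute an optimal word and decide whether $\rho(\bS)\le1$. This inequality holds if and only if $\bS^+$ is bounded.
\item[$\mathrm{(b)}$] If $S_1$ and the dimension are arbitrary, deciding $\rho(\bS)\le1$ is equivalent to the Positivity Problem.
\end{enumerate}
\end{prop}

As in~\cite{DHLX}, we observe the system only at the times when the matrix of low rank acts. For rank $2$ this gives infinitely many $2\times2$ matrices, and their closure can contain curves. We derive Theorem~\ref{main} from the construction behind the following planar result. By a \emph{rational arc} we mean a set $F([0,1])$, where $F$ is a $2\times2$ matrix with entries in $\Q(\tau)$ having no poles on $[0,1]$.

\begin{thm}\label{planar}
There is a finite union $\cF$ of rational arcs, consisting of entrywise positive $2\times2$ matrices of rank $1$, with the following property. Given one more positive rational $2\times2$ matrix $R$ of rank $1$, it is undecidable whether $(\cF\cup\{R\})^+$ is bounded, and it is undecidable whether $\rho(\cF\cup\{R\})\le1$.
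\end{thm}

The second question in Problem~\ref{prob} has a complete answer.

\begin{thm}\label{converse}
Let $d\ge2$ and $B\in\R^{d\times d}$. The pair $\{A,B\}$ has the finiteness property for every $A\in\R^{d\times d}$ if and only if $B$ has rank $1$, or $B$ is a scalar matrix, or $d=2$ and $\det B<0$. For every other $B$, the property fails for some $A$ of rank $2$.
\end{thm}

Here the sufficiency of rank $1$ is the theorem of~\cite{DHLX}, and that of $\det B<0$ is due to Laskawiec~\cite{Las}. Our contribution is the necessity.

Section~\ref{sec2} proves Theorems~\ref{main} and~\ref{planar} and Proposition~\ref{rankone}, and Section~\ref{sec3} proves Theorem~\ref{converse}. Section~\ref{sec4} illustrates the constructions, and Section~\ref{sec5} records what remains open.

\section{Undecidability for a pair of $d\times d$ matrices}\label{sec2}

We start with the matrix form of the computation in~\cite{DHLX}. Let $S_2=UV$ with $U\in\R^{d\times r}$ and $V\in\R^{r\times d}$, and put
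\[
M_n=VS_1^nU\in\R^{r\times r}\qquad(n\ge0).
\]
Regrouping the factors, and using $\rho(XY)=\rho(YX)$, we get
\begin{align}
S_1^{n_0}S_2S_1^{n_1}S_2\cdots S_1^{n_k}S_2S_1^{n_{k+1}}&=S_1^{n_0}U\,M_{n_1}\cdots M_{n_k}\,VS_1^{n_{k+1}},\label{e1}\\
\rho(S_1^{n_1}S_2\cdots S_1^{n_k}S_2)&=\rho(M_{n_1}\cdots M_{n_k}).\label{e2}
\end{align}
Define the \emph{rate} of a sequence $(n_1,\dots,n_k)$ to be $\rho(M_{n_1}\cdots M_{n_k})^{1/(k+n_1+\dots+n_k)}$. By Formula~\ref{BW}, $\rho(\{S_1,S_2\})$ is the supremum of $\rho(S_1)$ and all the rates.

The proof of Theorem~\ref{main} has three stages. We encode the halting problem in a single squaring of an integer. We then carry out this squaring with $2\times2$ matrices. Finally we obtain those matrices as limits of a sequence $M_n$.

\subsection{Squares with prescribed digits}

Fix a base $b$. Words over the digits $0,\dots,b-1$ are written with the \emph{least significant digit first}, so that $z=z_0\cdots z_{r-1}$ has length $|z|=r$ and value $[z]=\sum z_ib^i$. For a language $\cL$ and an integer $m\ge1$, let
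\[
\cL(m)=\left\{[z]+b^{|z|}m\colon z\in\cL\right\}.
\]
These are the integers whose expansion is a word of $\cL$ followed by the expansion of $m$.

The next proof stores a computation in the digits of an integer and compares it with a shifted copy of itself. That device is familiar from Diophantine representations, see~\cite{JM}. Here the shifted copy is the cross term of a square.

\begin{lem}\label{squares}
There are a base $b\ge8$ and regular languages $\cL_1,\cL_2$ of nonempty words such that the set
\[
E=\left\{m\ge1\colon n^2\in\cL_2(1)\text{ for some }n\in\cL_1(m)\right\}
\]
is not recursive.
\end{lem}

\begin{proof}
Take a Turing machine with undecidable halting problem whose tape is infinite to the left. Write its configurations as words over a finite alphabet $\Lambda$, recording the state in the letter under the head, and let $\square\in\Lambda$ be the blank. For words of equal length, write $h\vdash h'$ if one step of the machine turns the configuration $h$ into $h'$. These pairs form a regular language over $\Lambda\times\Lambda$, and the halting configurations form a regular language $\mathcal H$. Call $e\in\Lambda^*$ \emph{accepted} if there is a chain
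\begin{equation}\label{chain}
h_T\vdash h_{T-1}\vdash\dots\vdash h_0,\qquad T\ge0,\quad h_T\in\square^*e,\quad h_0\in\mathcal H.
\end{equation}
Acceptance is undecidable.

Choose an odd integer $c\ge|\Lambda|+2$ and put $b=4c^2$. Identify $\Lambda$ with a set of digits in $\{2,\dots,c-1\}$, and write $\#$ for the digit $1$ when it serves as a separator. For $0\le a,a'<c$, the even digit $\langle a,a'\rangle=2(a+ca')$ determines $a$ and $a'$. Extend this notation letter by letter to pairs of words of equal length. Let $\Pi$ be the regular language of all words
\begin{equation}\label{Pi}
\langle\#h_0,0^{|h_0|+1}\rangle\,\langle\#h_1,\#h_1'\rangle\cdots\langle\#h_T,\#h_T'\rangle\,\langle0,\#\rangle
\end{equation}
with $T\ge0$, $h_0\in\mathcal H$ and $h_j\vdash h_j'$ for $1\le j\le T$. With $(2c)$ and $(c^2)$ denoting single digits, put
\[
\cL_1=1\,0^*\,c\,0^*\,(\#\Lambda^*)^*\,\#\,\square^*,\qquad
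\cL_2=1\,0^*\,(2c)\,0^*\,(c^2)\,0^*\,\Pi\,\{0,\dots,b-1\}^*.
\]
It suffices to show that $e$ is accepted if and only if $m=[e\,0\,1]$ belongs to $E$.

The elements of $\cL_1(m)$ are the integers
\[
n=1+cb^\ell+b^L[w],\qquad 1\le\ell<L,\quad w\in(\#\Lambda^*)^*\,\#\,\square^*e\,0\,1.
\]
Write $w=w_0w_1\cdots$, with $w_i=0$ outside the word. Then $w_0=1$ and
\begin{equation}\label{square}
n^2=\Big(1+2cb^\ell+c^2b^{2\ell}+\sum_{i\ge0}\langle w_i,w_{i-\ell}\rangle\,b^{L+i}\Big)+b^{2L}[w]^2.
\end{equation}
Inside the parentheses the total coefficient of each power of $b$ is less than $3c^2$, so there are no carries. Hence these coefficients are the digits of $n^2$ at all positions below $2L$. The digit of $n^2$ at position $2L$ is odd, because the coefficient of $b^{2L}$ in the parentheses is even, $[w]$ is odd and $b$ is even.

Suppose that \eqref{chain} holds. Take $w=\#h_0\cdots\#h_T\,0\,1$, $\ell=|h_0|+1$ and $L>\max\{2\ell,|w|\}$. The sequence $\langle w_i,w_{i-\ell}\rangle$, $0\le i<L$, begins with the word \eqref{Pi} in which $h_j'=h_{j-1}$. Also $b^k\le n<b^k+b^{k-1}$ for some $k\ge L$, so the leading digit of $n^2$ is a $1$ at position $2k$. Therefore $n^2\in\cL_2(1)$.

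Conversely, suppose that $n\in\cL_1(m)$ and $n^2\in\cL_2(1)$. If $L\le2\ell$, the third nonzero digit of $n^2$ would be $2$ or $c^2+2$, whereas it must be $c^2$. So $2\ell<L$, and the fourth nonzero digit is at position $L$. A word \eqref{Pi} starts there. All its digits are even, so it ends before position $2L$. It is thus a prefix of the sequence $\langle w_i,w_{i-\ell}\rangle$.

The first components now show that $w$ begins with $\#h_0\cdots\#h_T\,0$, whence $h_T\in\square^*e$. The second components show that $w$ begins with $\#h_1'\cdots\#h_T'\#$. Since $\#\notin\Lambda$, we get $h_j'=h_{j-1}$ for $1\le j\le T$, and \eqref{chain} follows.
\end{proof}

\subsection{Rank-one $2\times2$ matrices}

For $j=1,2$ choose a nondeterministic finite automaton $G_j$ for the reversal of $\cL_j$, with one initial vertex $\iota_j$, one final vertex $f_j$, and a digit on every edge. Thus $\cL_j(m)$ consists of the numbers obtained from $m$ by following a path from $\iota_j$ to $f_j$ and applying $x\mapsto bx+a$ at each edge labelled $a$. Number the vertices of the disjoint union of $G_1$ and $G_2$ by $1,\dots,N$, and put $\eta=(160N)^{-2}$.

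A \emph{state} is a pair $(q,x)$, where $q$ is a vertex and $x\in[1,\infty]$. For a given $m\ge1$ we allow the following \emph{moves} from a source state to a target state, with $x$ ranging over $[1,\infty]$:
\[
\begin{array}{lll}
\text{push:}&(q,x)\to(q',bx+a)&\text{for each edge }q\xrightarrow{a}q'\text{ of }G_1,\\
\text{square:}&(f_1,x)\to(f_2,x^2),&\\
\text{pop:}&(q',bx+a)\to(q,x)&\text{for each edge }q\xrightarrow{a}q'\text{ of }G_2,\\
\text{reset:}&(\iota_2,1)\to(\iota_1,m).&
\end{array}
\]
A square move has \emph{gain} $1+\eta x^{-8}$, and every other move has gain $1$. Using a tiny reward to turn an exact equality into a strict inequality is a standard idea for probabilistic automata, compare~\cite{BC}. In our setting the single number $x$ both carries the computation and sets the size of the reward.

Place the state $(q,x)$ at the point $(2q-1+1/x)/(4N)$ of $(0,\frac12]$. For $s,t\in(0,\frac12]$ define
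\[
u(t)=\bmat{t&1-t^2},\qquad v(s)=\frac1{1+s^2}\bmat{2s\\1}.
\]
Their entries lie in $(0,1]$, and
\begin{equation}\label{uv}
\frac34\le u(t)v(s)=1-\frac{(s-t)^2}{1+s^2}\le\exp\Big(-\frac{(s-t)^2}2\Big).
\end{equation}
To a move with source placed at $s$, target placed at $t$ and gain $g$, assign the positive rank-one matrix $g\,v(s)u(t)$. Let $R_m$ be the matrix of the reset, and let $\cF$ be the set of matrices of all other moves. The parameter $\tau=1/x$ exhibits $\cF$ as a finite union of rational arcs, and $\cF$ does not depend on $m$.

In a product of these matrices, the source of a move need not equal the target of the previous one. The following lemma controls the resulting errors.

\begin{lem}\label{track}
Let $1\le y<\infty$ and $0\le\delta\le1/(2y)$. Suppose that $y_i,y_i'\in[1,\infty]$ and digits $a_i$ satisfy
\[
y_0=y,\qquad |1/y_i-1/y_i'|\le\delta\quad(0\le i\le r),\qquad y_i'=by_{i+1}+a_i\quad(0\le i<r).
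\]
Then $\left|y-b^ry_r'-\sum_{i<r}a_ib^i\right|\le4\delta y^2$.
\end{lem}

\begin{proof}
If $y_i\le y$, then $1/y_i'\ge1/(2y_i)$. Hence $y_i'\le2y_i$ and, for $i<r$, $y_{i+1}\le2y_i/b$. By induction $y_i\le(2/b)^iy$ for all $i$, and $|y_i-y_i'|\le\delta y_iy_i'\le2\delta y_i^2$. The quantity to be estimated equals $|\sum_{i\le r}b^i(y_i-y_i')|$. It is therefore at most $2\delta y^2\sum_{i\ge0}(4/b)^i\le4\delta y^2$.
\end{proof}

\begin{lem}\label{dich}
If $m\in E$, some product of matrices from $\cF\cup\{R_m\}$ has spectral radius greater than $1$. If $m\notin E$, all entries of all such products lie in $(0,2]$.
\end{lem}

\begin{proof}
Let $n\in\cL_1(m)$ with $n^2\in\cL_2(1)$. Pushes lead from $(\iota_1,m)$ to $(f_1,n)$, a square move leads to $(f_2,n^2)$, pops lead to $(\iota_2,1)$, and the reset closes the cycle. Since $u(s)v(s)=1$, the corresponding rank-one product has trace $1+\eta n^{-8}>1$.

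Now let $m\notin E$. Consider any $k$ moves, with sources placed at $s_j$, targets placed at $t_j$ and gains $g_j$. Their product is $\gamma\,v(s_1)u(t_k)$, where
\[
\gamma=\prod_{j=1}^kg_j\prod_{j=1}^{k-1}u(t_j)v(s_{j+1}).
\]
Call $\delta_j=4N|t_j-s_{j+1}|$ the \emph{jump} after the $j$th move. By \eqref{uv},
\begin{equation}\label{budget}
\log\gamma\le\eta\sum_{\text{square moves}}x^{-8}-\frac1{32N^2}\sum_{j=1}^{k-1}\delta_j^2 .
\end{equation}
A jump smaller than $1$ joins two states $(q,y)$ and $(q,y')$ with the same vertex, and it equals $|1/y-1/y'|$.

\smallskip
\textbf{Claim.} \emph{Consider a square move with parameter $x<\infty$ that is neither the first nor the last square move. Then some jump between the preceding and the following square moves is at least $\delta:=x^{-4}/20$.}
\smallskip

Suppose not. Then the vertices match at all these jumps. The reset is the only move from $G_2$ to $G_1$. So the given square move is preceded by a reset and then pushes along a path from $\iota_1$ to $f_1$. It is followed by pops that retrace a path from $\iota_2$ to $f_2$ backwards, and then by a reset.

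Apply Lemma~\ref{track} backwards in time with $y=x$ and $y_r'=m$, and forwards in time with $y=x^2$ and $y_r'=1$. This gives $n\in\cL_1(m)$ and $n'\in\cL_2(1)$ such that
\[
|x-n|\le\frac1{5x^2},\qquad|x^2-n'|\le\frac15 .
\]
Hence $|n^2-n'|\le(2x+\frac15)/(5x^2)+\frac15<1$, and so $n^2=n'$. This contradicts $m\notin E$ and proves the Claim.

Each jump is supplied by the Claim for at most two square moves. Thus $\sum\delta_j^2\ge\frac1{800}\sum x^{-8}$, where the last sum omits the first and last square moves. As $32\cdot800\,N^2=1/\eta$, inequality \eqref{budget} gives $\log\gamma\le2\eta$. Therefore $\gamma\le2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{planar}}]
By Lemma~\ref{dich}, each of the two properties holds for $R=R_m$ exactly when $m\notin E$. Now apply Lemma~\ref{squares}.
\end{proof}

\subsection{From the plane to a pair of matrices}

\begin{lem}\label{realize}
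There are an integer $d$, an orthogonal matrix $O\in\Q^{d\times d}$, a matrix $U\in\Q^{d\times2}$ of rank $2$, a computable sequence $V_m\in\Q^{2\times d}$ and numbers $\vartheta_n\in[0,1)$ such that, for every $m$, the matrices $M_n=V_mO^nU$ satisfy
\[
M_n\in\vartheta_n\cdot(\cF\cup\{R_m\})\quad(n\ge0),\qquad
\cF\cup\{R_m\}\subset\overline{\{M_n\colon n\ge0\}}.
\]
\end{lem}

\begin{proof}
Let $F_1(\tau),\dots,F_{J-1}(\tau)$ parametrize the arcs of $\cF$, and put $F_0(\tau)=R_m$. Let $D\in\Q[\tau]$ be a common denominator of $F_1,\dots,F_{J-1}$, scaled so that $1\le D<\Delta$ on $[0,1]$ for some integer $\Delta$. Choose an integer $p$ with $4\Delta^4(1-1/\Delta)^p\le1$, and set
\[
\vartheta(\tau,\sigma)=1-\big(1-D(\tau)/\Delta\big)^p\big(1-2\sigma^2D(\tau)^2\big)^2 .
\]
This polynomial is divisible by $D$, so every $\vartheta F_j$ has entries in $\Q[\tau,\sigma]$. On $[0,1]^2$ we have $0\le\vartheta\le1$, and $\vartheta=1$ exactly when $\sigma=1/(\sqrt2\,D(\tau))$. In particular, $\vartheta<1$ at rational points.

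Define angles $\alpha,\beta$ by
\[
e^{i\alpha}=\frac{2+i}{2-i}=\frac{3+4i}5,\qquad e^{i\beta}=\frac{3+2i}{3-2i}=\frac{5+12i}{13}.
\]
These two numbers are multiplicatively independent, by unique factorization in $\mathbb Z[i]$. By Kronecker's theorem, the rational points $(\tau_n,\sigma_n)=(\cos^2n\alpha,\cos^2n\beta)$ are dense in $[0,1]^2$ as $n\ge0$ runs through any residue class modulo $J$. Hence
\[
\vartheta_n=\vartheta(\tau_n,\sigma_n),\qquad M_n=\vartheta_nF_{n\bmod J}(\tau_n)
\]
have the two required properties.

It remains to write $M_n$ as $V_mO^nU$. Let $k$ be at least twice the degree of every entry of every $\vartheta F_j$. It can be chosen independently of $m$. Let $Z$ be the matrix that cyclically permutes the basis $e_0,\dots,e_{J-1}$ of $\R^J$, let $O_\alpha,O_\beta$ be the plane rotations through $\alpha,\beta$, and put
\[
W=Z\otimes(1\oplus O_\alpha)^{\otimes k}\otimes(1\oplus O_\beta)^{\otimes k},\qquad
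\xi=e_0\otimes\big((1,1,0)^{\mathsf T}\big)^{\otimes2k}.
\]
The matrix $W$ is rational and orthogonal. The coordinates of $W^n\xi$ include all the sequences
\[
\mathbf 1_{\{n\equiv j\ (\mathrm{mod}\ J)\}}\cos^\mu(n\alpha)\cos^\nu(n\beta),\qquad0\le j<J,\quad0\le\mu,\nu\le k.
\]
So the $(i,j)$ entry of $M_n$ equals $\ell_{ij}W^n\xi$ for a rational row vector $\ell_{ij}$ that can be computed from $m$. Take
\[
O=\bmat{W&0\\0&W},\qquad U=\bmat{\xi&0\\0&\xi},\qquad V_m=\bmat{\ell_{11}&\ell_{12}\\ \ell_{21}&\ell_{22}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Put $T_m=UV_m$. The column space of $V_m$ contains the columns of all matrices in $\cF$, and these are not all parallel. Hence $T_m$ has rank $2$.

\textbf{Case I:} $m\notin E$. By Lemmas~\ref{dich} and~\ref{realize}, the product \eqref{e1} has norm at most $C\vartheta_{n_1}\cdots\vartheta_{n_k}$, where $C$ is independent of the product. So $\bS_m^+$ is bounded, and $\rho(\bS_m)=1=\rho(O)$. In particular the finiteness property holds.

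Suppose that $\kappa>0$ and that, for all large $n$, at least $\kappa n$ of the first $n$ letters of a signal equal $2$. Write the product of these $n$ letters in the form \eqref{e1}. At most $\kappa n/2$ of the exponents $n_1,\dots,n_k$ exceed $2/\kappa$, so at least $\kappa n/2-1$ of them do not. Since $\max_{j\le2/\kappa}\vartheta_j<1$, the products decay exponentially. This is alternative~(i).

\textbf{Case II:} $m\in E$. By Lemmas~\ref{dich} and~\ref{realize} and continuity, some product of the $M_n$ has spectral radius greater than $1$. By \eqref{e2}, alternative~(ii) holds.

To prove the finiteness property in this case, fix $r_0$ with $1<r_0<\rho(\bS_m)$ and consider a sequence $(n_1,\dots,n_k)$ of rate at least $r_0$. Each $M_n$ has the form $g_nv(s_n)u(t_n)$ with $0\le g_n\le2$, and
\begin{equation}\label{cyc}
\rho(M_{n_1}\cdots M_{n_k})=\prod_{j=1}^kg_{n_j}\,u(t_{n_j})v(s_{n_{j+1}}),\qquad n_{k+1}=n_1 .
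\end{equation}
If $k\ge2$, then by \eqref{uv} deleting one term multiplies this number by at least $1/3$. So deleting a term $n$ with $r_0^{n+1}>3$ does not lower the rate. If $k=1$, then $r_0^{n_1+1}\le2$ already. Next, if some term is repeated, the cycle in \eqref{cyc} splits there into two shorter cycles. Their spectral radii multiply and their lengths add, so one of them has at least the original rate.

The supremum of the rates is therefore a supremum over sequences of distinct integers $n$ with $r_0^{n+1}\le3$. There are finitely many of these, so it is attained.

Thus (ii) holds exactly when $m\in E$, and Lemma~\ref{squares} finishes the proof.
\end{proof}

The examples in~\cite[Section~3]{DHLX} show that optimal words can be long in rank $1$. In rank $2$ their length has no computable bound. Nor can an optimal word always be certified by a polytope norm, an ellipsoidal norm or any other semialgebraic norm.

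\begin{cor}
Let $\bS_m$ be the pairs constructed above.
\begin{enumerate}
\item[$\mathrm{(a)}$] The length of the shortest optimal word of $\bS_m$ is not bounded by any computable function of $m$.
\item[$\mathrm{(b)}$] For infinitely many $m$ the semigroup $\bS_m^+$ is bounded, but no norm on $\R^d$ with a semialgebraic unit ball gives $\|O\|\le1$ and $\|T_m\|\le1$.
\end{enumerate}
\end{cor}

\begin{proof}
A computable bound would let us decide $\rho(\bS_m)>1$ by inspecting finitely many words. This proves (a).

Given a bound on the number and degrees of the polynomials defining the unit ball, the existence of a norm as in (b) is a first-order sentence about the real field. It is decidable by Tarski's theorem. The $m$ for which such a norm exists therefore form a recursively enumerable subset of the complement of $E$. That complement is not recursively enumerable, because $E$ is recursively enumerable but not recursive. So the two sets differ by infinitely many elements.
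\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{rankone}}]
Write $S_2=UV$ with a rational column $U$ and a rational row $V$. The $M_n$ are now numbers, and \eqref{e2} gives the formula of~\cite{DHLX} in the form
\[
\rho(\bS)=\max\Big\{\rho(S_1),\ \sup_{n\ge0}|M_n|^{1/(n+1)}\Big\}.
\]

(a) The closure $G$ of $\{S_1^n\colon n\ge0\}$ is a compact real algebraic group whose defining equations can be computed~\cite{DJK}. As in~\cite{BJKP}, Tarski's theorem then decides whether $|VgU|\le1$ for all $g\in G$, that is, whether $|M_n|\le1$ for all $n$. If so, $\bS^+$ is bounded by \eqref{e1} and the word $S_1$ is optimal. If not, search for an $n_0$ with $r=|M_{n_0}|^{1/(n_0+1)}>1$. Only the finitely many $n$ with $r^{n+1}\le\|U\|_2\|V\|_2$ can do as well, and comparing them yields an optimal word.

(b) We have $\rho(\bS)\le1$ if and only if $\rho(S_1)\le1$, which is decidable, and the linear recurrence sequence $1-M_n^2$ is nonnegative. Conversely, let $a_n=V'A^nU'$ be a rational linear recurrence sequence. Compute a rational $\eps>0$ with $\eps\|A\|_2\le1$ and $\eps\|U'\|_2\|V'\|_2\le1$. Take
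\[
S_1=\bmat{1&0\\0&\eps A},\qquad U=\bmat{1\\U'},\qquad V=\bmat{1&-\eps V'}.
\]
Then $M_n=1-\eps^{n+1}a_n\ge0$, so $\rho(\bS)\le1$ exactly when every $a_n$ is nonnegative.
\end{proof}

\section{Matrices that force the finiteness property}\label{sec3}

This section proves Theorem~\ref{converse}. A word is \emph{primitive} if it is not a power of a shorter word. We use the following parts of Laskawiec's classification.

\begin{thm}[{\cite[Theorem~1.10]{Las}}]\label{las}
Let $P,Q\in\R^{2\times2}$.
\begin{enumerate}
\item[$\mathrm{(1)}$] If $\det Q<0$, then $\{P,Q\}$ has the finiteness property.
\item[$\mathrm{(2)}$] Suppose that $P,Q$ are diagonalizable over $\R$ with positive eigenvalues, that $\det(PQ-QP)<0$, and that $\tr PQ>\frac12\tr P\tr Q$. Then $\{P,Q\}$ has at most one primitive optimal word, up to cyclic permutation.
\end{enumerate}
\end{thm}

We also need three classical facts. The joint spectral radius is continuous~\cite[Proposition~1.10]{Jun}. An irreducible finite set $\bS$ admits an operator norm in which all its members have norm at most $\rho(\bS)$~\cite{Bar}. Finally, by Sierpi\'nski's theorem~\cite{Sie}, a compact interval is not a countable disjoint union of closed sets at least two of which are nonempty.

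\begin{lem}\label{compress}
Let $B\in\R^{d\times d}$ be nonscalar and of rank at least $2$. If $d=2$, assume that $\det B>0$. Then there are $U\in\R^{d\times2}$ and $V\in\R^{2\times d}$ such that $VU=I$ and the matrix $C=VBU$ is nonscalar with $\det C>0$.
\end{lem}

\begin{proof}
For $d=2$ take $U=V=I$. Let $d\ge3$. The planes on which $B$ is injective form a nonempty Zariski open set. So do the planes that are not $B$-invariant, for if every plane were invariant, every line would be invariant too and $B$ would be scalar. Choose a plane $X$ with both properties, and a basis $u_1,u_2$ of $X$ with $Bu_2\notin X$.

If $Bu_1\in X+\R Bu_2$, subtract a multiple of $u_2$ from $u_1$ to arrange that $Bu_1\in X\setminus\{0\}$. Otherwise $u_1,u_2,Bu_1,Bu_2$ are linearly independent. Put $U=[u_1\ u_2]$. In either case we can prescribe $VU=I$ and a nonzero first column $VBu_1$ of $C$, and the second column $VBu_2$ is still free. The condition $\det C>0$ holds when this column lies in an open half-plane, and at most one choice makes $C$ scalar.
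\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{converse}}]
If $B$ is scalar, then $\rho(\{A,B\})=\max\{\rho(A),\rho(B)\}$. The other two conditions are sufficient by~\cite[Theorem~1.3]{DHLX} and Theorem~\ref{las}(1).

Suppose that $B$ satisfies none of the three conditions, and take $U,V,C$ from Lemma~\ref{compress}. The assertion is unchanged when $B$ is multiplied by a nonzero number. So we may assume that $\det C=1$ and $\tr C\le0$.

\textbf{Step 1: a family of planar pairs.} For $\lambda\ge1$ put
\[
a=\sqrt{\lambda^2+\lambda^{-2}-\tr C},\qquad P=\bmat{\lambda&a\\0&\lambda^{-1}},\qquad Q=\bmat{\lambda^{-1}&0\\a&\lambda}.
\]
The matrix
\[
P^{-1}Q=\bmat{\lambda^{-2}-a^2&-a\lambda\\a\lambda&\lambda^2}
\]
has the same trace and determinant as $C$, and it has the cyclic vector $(1,0)^{\mathsf T}$. Since $C$ is nonscalar, it has a cyclic vector too. Matching the two cyclic bases gives an invertible $G_\lambda$, continuous in $\lambda$, with $G_\lambda^{-1}CG_\lambda=P^{-1}Q$. The matrices $U_\lambda=UG_\lambda$ and $V_\lambda=PG_\lambda^{-1}V$ then satisfy
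\[
V_\lambda U_\lambda=P,\qquad V_\lambda BU_\lambda=Q.
\]

At $\lambda=1$ the matrices $I,P,Q,PQ$ form a basis of $\R^{2\times2}$. Fix $\lambda_0>1$ so that they do for all $\lambda\in[1,\lambda_0]$. By compactness there are constants $c_1,c_2$ with the following properties for all such $\lambda$. The coordinates of $V_\lambda B^nU_\lambda$ in this basis have modulus at most $c_1\|B\|_2^n$ for every $n$, and $1\le\rho(\{P,tQ\})\le c_2$ for $0<t\le1$. Choose $\eps\in(0,1)$ with
\begin{equation}\label{small}
\eps\|B\|_2<1,\qquad4c_1c_2\,\eps\|B\|_2^2<1 .
\end{equation}

\textbf{Step 2: a planar counterexample with $t\le\eps$.} We use the connectedness argument of~\cite{BTV}. Taking $P$ nearly unipotent is suggested by the unipotent family of~\cite{MS}, whose counterexamples accumulate at $t=0$.

At $\lambda=1$ we have $\tr P^nQ=2+na^2$, so $\rho(\eps P^nQ)>1$ for some $n$. Fix $\lambda\in(1,\lambda_0]$ so close to $1$ that $\rho(\eps P^nQ)>\lambda^{n+1}$. Then the one-letter word $P$ is not optimal for $\{P,\eps Q\}$. Since $P$ is diagonalizable, it has operator norm $\lambda$ for a suitable norm. Hence it is optimal for $\{P,t_0Q\}$ for some $t_0\in(0,\eps)$.

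Put $x=\tr P=\tr Q>2$ and $z=\tr PQ=x^2-\tr C\ge x^2$. Then
\[
\det(PQ-QP)=4-2x^2+x^2z-z^2<0,
\]
so Theorem~\ref{las}(2) applies to $\{P,tQ\}$ for every $t>0$. For each primitive word, taken up to cyclic permutation, consider the set of $t\in[t_0,\eps]$ for which it is optimal. These countably many sets are closed and pairwise disjoint. The set belonging to the word $P$ contains $t_0$ but not $\eps$. By Sierpi\'nski's theorem they cannot cover the interval. Fix $t\in[t_0,\eps]$ for which $\{P,tQ\}$ has no optimal word, and put $r=\rho(\{P,tQ\})$.

\textbf{Step 3: return to dimension $d$.} Let $S_1=tB$ and $S_2=r^{-1}U_\lambda V_\lambda$. The latter has rank $2$, and \eqref{e2} holds with
\[
M_n=r^{-1}t^nV_\lambda B^nU_\lambda,\qquad M_0=P/r,\qquad M_1=tQ/r .
\]
The pair $\{M_0,M_1\}$ is irreducible because $I,P,Q,PQ$ span $\R^{2\times2}$. Choose an operator norm with $\|M_0\|,\|M_1\|\le1$. Each of $I,P,Q,PQ$ then has norm at most $r^2/t$. By \eqref{small},
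\[
\|M_n\|\le4c_1c_2\,t^{n-1}\|B\|_2^n<1\qquad(n\ge2).
\]

A product of the $M_n$ that involves some $n\ge2$ thus has norm less than $1$. A product of $M_0$ and $M_1$ alone has spectral radius less than $1$, by the choice of $t$. Also $\rho(S_1)<1$. So every product of $S_1$ and $S_2$ has spectral radius less than $1$.

On the other hand, $\rho(\{M_0,M_1\})=1$. Hence $\rho(M_{n_1}\cdots M_{n_k})^{1/k}$ comes arbitrarily close to $1$ with all $n_j\in\{0,1\}$. These numbers are less than $1$, so the corresponding rates are at least as large. Therefore $\rho(\{S_1,S_2\})=1$, and no word is optimal. The matrix $A=S_2/t$ is the required partner of $B$.
\end{proof}

\section{Illustrative examples}\label{sec4}

\begin{Example}
To see \eqref{square} at work, take $c=5$, $b=100$, $\ell=2$, $L=7$ and the short word $w=(1,2,1,3)$. With the least significant digit first,
\begin{align*}
n&=(1,0,5,0,0,0,0\mid1,2,1,3),\\
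n^2&=(1,0,10,0,25,0,0\mid2,4,12,26,10,30,0\mid1,4,6,10,13,6,9).
\end{align*}
The middle block decodes as $(1,0),(2,0),(1,1),(3,2),(0,1),(0,3),(0,0)$. It displays $w$ beside its shift by $\ell$, so a finite automaton can compare the two however large $\ell$ is. The odd digit that follows marks where $[w]^2$ begins.
\end{Example}

\begin{Example}
Let
\[
S_1=\frac15\bmat{3&-4\\4&3},\qquad S_2=\bmat{0&a\\0&0},\qquad a>0.
\]
Here $M_n=a\sin n\alpha$, and the powers of $S_1$ are dense in the rotation group. The test in Proposition~\ref{rankone}(a) shows that the products are bounded exactly when $a\le1$. Each $M_n$ can be examined separately because it is a number. In rank $2$ each factor passes a direction to the next, and in Section~\ref{sec2} this direction stores the state $(q,x)$.
\end{Example}

\begin{Example}
The reflection $\operatorname{diag}(1,-1)$ has the finiteness property together with every real $2\times2$ matrix. For $B=\operatorname{diag}(1,-1,0)$, however, the matrices
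\[
U=\bmat{1&0\\0&1\\0&1},\qquad V=\bmat{1&0&0\\0&-2&3}
\]
satisfy $VU=I$ and $VBU=\operatorname{diag}(1,2)$. Section~\ref{sec3} therefore gives a $3\times3$ matrix $A$ such that $\{A,B\}$ has no optimal word.
\end{Example}

\section{Concluding remarks}\label{sec5}

For a rational orthogonal matrix paired with a rational matrix of rank $r$, the joint spectral radius can be computed exactly when $r=1$ and cannot when $r=2$. The obstruction persists when the finiteness property is known to hold. In addition, for $d\ge3$ the hypothesis of~\cite{DHLX} covers every nonscalar real matrix that guarantees the finiteness property on its own.

These results have the following limits.
\begin{itemize}
\item The pairs in Theorem~\ref{main} contain an orthogonal matrix, so they never satisfy $\rho<1$. We do not settle whether this strict inequality is decidable when $S_2$ has rank $2$.
\item The set $\cF$ in Theorem~\ref{planar} is infinite, and the proof does not apply to finite sets of $2\times2$ matrices.
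\item The dimension in Theorem~\ref{main} is fixed but very large. We have not tried to reduce it.
\item The partner $A$ in Theorem~\ref{converse} comes from a connectedness argument. We do not know when it can be taken rational for a rational $B$.
\end{itemize}

\end{document}
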